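# Sharp Gaussian Approximation for Risk Aware Benchmarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk aware benchmarking compares models through the violation ratio of second order stochastic dominance. Nitsure et al. (2024) stated a central limit theorem for this ratio when the scores are bounded and have smooth densities. We find the exact condition under which it holds, for every pair of distributions whose integrated quantiles are square integrable and cross. Atoms, gaps in the support and infinite means are allowed. Finite variance of the influence functions is not enough: the right tails must also be $o(x^{-4/5})$. Under the same condition the bootstrap variance is consistent, which settles a question left open in that paper. We also prove a finite sample Berry–Esseen bound. Given third moments of the left tails, the rate $n^{-1/2}$ holds if and only if the right tails are $O(x^{-6/5})$.

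## 1 Introduction

A language model with a good average score may still fail badly on a few prompts. To account for this, Nitsure et al. (2024) compare score distributions by almost second order stochastic dominance ($\varepsilon$-SSD). Their tests rest on a central limit theorem (CLT) for the empirical violation ratio, their Theorem 3.1. It assumes that each score is supported on a bounded interval and has a density $f$ with $f'/f^3$ bounded.

Three questions remain for a user of these tests:

1. ***Scope.*** Judge scores are discrete and log-probabilities are unbounded. For which distributions is the Gaussian limit correct?
2. ***Calibration.*** The tests are run with a bootstrap variance. Is it consistent for the quantile-based statistic?
3. ***Accuracy.*** How large is the approximation error at a given sample size, especially for similar models?

The strongest earlier results we know are the functional limit theorems of Beare and Kaji (2026). With a short additional argument they give the CLT for scores with finite mean and finite left second moment (Appendix A). Our contributions are as follows.

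1. ***An Exact CLT (Section 3).*** We give a necessary and sufficient condition for asymptotic normality, and we correct the formula for the limiting variance.
2. ***Bootstrap Consistency (Section 3).*** The bootstrap distribution and the bootstrap variance are consistent under that same condition. This extends to relative dominance among models scored on shared prompts.
3. ***Sharp Berry–Esseen Bounds (Section 4).*** We bound the error at every sample size with no smoothness assumption, and we determine exactly which right tails permit the rate $n^{-1/2}$.

## 2 Almost Stochastic Dominance

**Violation Ratio.** For a CDF $H$, write $\bar H=1-H$, and let $K_H(p)=\int_0^pH^{-1}(t)\,dt$ be its integrated quantile, also denoted $H^{(-2)}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$, and $x_\pm=\max(\pm x,0)$.

Throughout, $X\sim F$ and $Y\sim G$, with $F\ne G$ and $K_F,K_G\in L^2(0,1)$. In particular $\mathbb EX_-$ and $\mathbb EY_-$ are finite. Put $e(f)=\|f_+\|^2/\|f\|^2$, with $e(0)=1/2$, and
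$$\Delta=K_G-K_F,\qquad d=\|\Delta\|,\qquad \varepsilon=e(\Delta).$$
Thus $\varepsilon$ and $d$ are the quantities $\varepsilon_{IQ}$ and $d_{IQ}$ of Nitsure et al. We have $0<\varepsilon<1$ exactly when the two curves cross.

Let $F_n,G_m$ be the empirical CDFs of two independent i.i.d. samples, and set
$$\hat\Delta=K_{G_m}-K_{F_n},\qquad \hat\varepsilon=e(\hat\Delta),\qquad N=\frac{nm}{n+m}.$$
In limit statements, $n\to\infty$ and $m=m(n)$ satisfies $n/(n+m)\to\lambda\in(0,1)$.

**Influence Functions.** For $H\in\{F,G\}$ define
$$g=\frac{2\{(1-\varepsilon)\Delta_++\varepsilon\Delta_-\}}{d^2},\qquad J(t)=\int_t^1g(p)\,dp,\qquad \psi_H(x)=\int_0^xJ(H(y))\,dy.$$
The function $g$ is the gradient of $e$ at $\Delta$. It is nonnegative because the ratio is monotone in every observation. This monotonicity drives our converse results.

## 3 Testing for Almost and Relative Dominance

**Assumption 1 (Tails).**

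- (i) $\mathbb EX_-^2+\mathbb EY_-^2<\infty$.
- (ii) $x^{4/5}\{\bar F(x)+\bar G(x)\}\to0$ as $x\to\infty$.
- (iii) $\mathbb E\psi_F(X)^2+\mathbb E\psi_G(Y)^2<\infty$.

Under (i) and (ii), both influence functions are $O(x_-+x_+^{2/5})$ by Lemma B.3. Hence Assumption 1 holds whenever $X_-^2$, $Y_-^2$, $X_+^{4/5}$ and $Y_+^{4/5}$ are integrable. In particular it holds for all bounded scores.

**Theorem 3.1 (Exact Central Limit Theorem for $\varepsilon$-SSD).**

*(a) Under Assumption 1,*
$$\sqrt N(\hat\varepsilon-\varepsilon)\to_w\mathcal N(0,\sigma_\lambda^2),\qquad \sigma_\lambda^2=(1-\lambda)\operatorname{Var}\psi_F(X)+\lambda\operatorname{Var}\psi_G(Y).$$
*Moreover, $\sigma_\lambda>0$ if and only if $0<\varepsilon<1$.*

*(b) Conversely, let $0<\varepsilon<1$. If $\sqrt N(\hat\varepsilon-a_n)$ has a normal limit, possibly degenerate, for some constants $a_n$, then Assumption 1 holds.*

The proof is in Appendix C. It also gives the convergence in (a) when $n,m\to\infty$ with $\lambda\in\{0,1\}$.

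The variance differs from the one printed by Nitsure et al. Multiplying all scores by $c>0$ leaves $\hat\varepsilon$ unchanged but multiplies their expression by $c^{-4}$, so that expression needs correcting.

**Bootstrap.** Let $\hat\varepsilon^*$ be the ratio computed after resampling each sample with replacement. Starred moments are conditional on the data.

**Theorem 3.2 (Bootstrap Consistency).** *Under Assumption 1, the conditional law of $\sqrt N(\hat\varepsilon^*-\hat\varepsilon)$ converges weakly in probability to $\mathcal N(0,\sigma_\lambda^2)$. In addition, $N\operatorname{Var}^*(\hat\varepsilon^*)\to\sigma_\lambda^2$ in probability.*

The proof is in Appendix D. For $\varepsilon_0\in(0,1)$, one may therefore reject $H_0:\varepsilon\ge\varepsilon_0$ when
$$\hat\varepsilon\le\varepsilon_0+\sqrt{\operatorname{Var}^*(\hat\varepsilon^*)}\;\Phi^{-1}(\alpha).$$
The rejection probability tends to $0$, $\alpha$ or $1$ according as $\varepsilon$ is above, equal to or below $\varepsilon_0$.

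**Relative Dominance.** Suppose $k$ models are scored on the same $n$ prompts. This gives i.i.d. vectors with marginals $F_1,\dots,F_k$ and arbitrary dependence between coordinates. Relative dominance ranks the models by $\varepsilon_i=(k-1)^{-1}\sum_{j\ne i}e(K_{F_j}-K_{F_i})$. Let $\psi^{ij}$ denote the influence functions of the pair $(F_i,F_j)$.

**Corollary 3.3 (Relative SSD).** *Suppose the marginals are distinct and each pair satisfies Assumption 1. Then $\sqrt n(\hat\varepsilon_i-\varepsilon_i)_{i\le k}$ converges to a centered Gaussian vector. Its covariance is that of*
$$\Big(\frac1{k-1}\sum_{j\ne i}\big\{\psi^{ij}_{F_j}(X^{(j)})-\psi^{ij}_{F_i}(X^{(i)})\big\}\Big)_{i\le k},$$
*where $(X^{(1)},\dots,X^{(k)})$ is one score vector. Resampling prompts consistently estimates this law and its covariance matrix.*

## 4 Finite Sample Accuracy

Let $0<\varepsilon<1$ and suppose Assumption 1(iii) holds. Define
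$$s^2=\frac{\operatorname{Var}\psi_F(X)}n+\frac{\operatorname{Var}\psi_G(Y)}m,\qquad \mathcal K_{n,m}=\sup_t\Big|\mathbb P\Big(\frac{\hat\varepsilon-\varepsilon}s\le t\Big)-\Phi(t)\Big|,$$
and the Lyapunov ratio
$$\rho=\frac{\mathbb E|\psi_F(X)-\mathbb E\psi_F(X)|^3}{n^2s^3}+\frac{\mathbb E|\psi_G(Y)-\mathbb E\psi_G(Y)|^3}{m^2s^3}.$$

**Theorem 4.1 (Berry–Esseen Bound).** *Suppose $\mathbb EX_-^3,\mathbb EY_-^3\le M$ and $\bar F(x),\bar G(x)\le Mx^{-6/5}$ for $x>0$. Then, for all $n,m$,*
$$\mathcal K_{n,m}\le6.1\,\rho+\frac{C_M}{Nd^2s},$$
*where $C_M$ depends only on $M$. For scores in $[0,1]$, we have $\mathcal K_{n,m}\le C/(Nd^2s)$ with an absolute constant $C$.*

For a fixed pair the bound is $O(n^{-1/2})$. Its tail exponents cannot be lowered for any pair.

**Theorem 4.2 (Exact Right Tail Condition for the Rate).** *Let $0<\varepsilon<1$ and suppose Assumption 1(iii) holds.*

*(a) If $\mathcal K_{n,n}=O(n^{-1/2})$, then $F(-x)+G(-x)=O(x^{-3}\log^{3/2}x)$.*

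*(b) If $\mathbb EX_-^3+\mathbb EY_-^3<\infty$, then*
$$\mathcal K_{n,n}=O(n^{-1/2})\iff \bar F(x)+\bar G(x)=O(x^{-6/5}).$$

Both theorems are proved in Appendix E.

## 5 Examples

Take $m=n$. Let $\eta$ be a smooth function that has compact support in $(0,1)$ and takes both signs, with $\sup|\eta''|$ sufficiently small.

**Shared Pareto Tails.** Let $F^{-1}(p)=(1-p)^{-1/\nu}$ with $\nu>2/3$, and let $G^{-1}=F^{-1}+\eta'$. Then $\Delta=\eta$, and $\psi_F(X)$ and $\psi_G(Y)$ are bounded. Both integrated quantile processes satisfy the $L^1$ limit theorem of Beare and Kaji. Nevertheless, the ratio obeys the CLT exactly when $\nu>4/5$, and it has rate $n^{-1/2}$ exactly when $\nu\ge6/5$.

**One Heavy Tail.** Let $X\ge0$ have $\bar F(x)\asymp x^{-4/5}\log^{-\beta}x$ with $\beta>0$. Let $Y$ be bounded, and suppose the curves cross. Direct integration gives $\psi_F(x)\asymp x^{2/5}\log^{-2\beta}x$, so the CLT holds exactly when $\beta>1/5$. These two examples show that neither (ii) nor (iii) can be dropped.

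**Discrete Scores.** Let $X$ be Bernoulli$(1/2)$ and $Y=1/4$. The curves cross, and $\hat\varepsilon$ has an atom of mass at least $c/\sqrt n$. So the order in Theorem 4.1 is attained.

**Near Ties.** Let $F$ be uniform on $[0,1]$ and $G^{-1}(p)=p+t\eta'(p)$, with $t\in(0,1]$. Then $d\asymp t$ and $s\asymp1/(t\sqrt n)$, so $\mathcal K_{n,n}\le C/(d\sqrt n)$. On the other hand, $\hat\varepsilon\in[0,1]$ forces $\mathcal K_{n,n}\ge\Phi(-1/s)$. In this family the Gaussian approximation is therefore valid exactly when $d\sqrt n\to\infty$.

## 6 Conclusion

For crossing curves, the Gaussian limit of the violation ratio is governed by tails alone, and the bootstrap test is valid wherever that limit holds. Our converse for the Berry–Esseen rate is exact on the right tail and leaves a logarithmic gap on the left. We have treated the scoring rule as fixed, so a portfolio normalization estimated from the same data would require a further argument.

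# Supplementary Material

## A Related Work

**Almost Dominance.** The notion is due to Leshno and Levy (2002). The squared quantile ratio and its first order CLT are due to del Barrio et al. (2018), and Nitsure et al. (2024) introduced the second order version. Baíllo et al. (2024) and Song and Sun (2025) develop limit theory and bootstrap methods for $L^1$ ratios. For Lorenz curves they assume positive densities and slightly more than two moments.

**Integrated Quantiles.** Functional limit theory goes back to Goldie (1977). Beare and Kaji (2026) show that $\sqrt n(K_{F_n}-K_F)$ converges in the uniform norm exactly when $\mathbb EX^2<\infty$ and $F^{-1}$ is continuous. It converges in $L^1$ exactly when $\mathbb EX_-^2+\int_0^\infty\bar F^{3/2}<\infty$.

The first result transfers to $\hat\varepsilon$ by the delta method. The second transfers when the means are finite, through $\|f\|^2\le\sup|f|\int|f|$. We therefore claim no novelty for the finite mean case of Theorem 3.1(a). Section 5 shows that the $L^1$ result does not transfer in general. The layer-cake decomposition in Lemma B.3 is standard and corresponds to their Lemma 2.4. They also use tail truncation to control its remainder.

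**Nonlinear Statistics.** For L-statistics with regularly varying scores, Mason and Shorack (1992) show that root-$n$ normality is equivalent to finite variance of the influence function. For the violation ratio that criterion is insufficient. Our necessity argument is modeled on the classical fact that a Poisson component is incompatible with Gaussian tails. Our rate bound uses the concentration inequality of Chen and Shao (2007).

## B Preliminary Lemmas

We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. Constants $c,C>0$ may change from line to line.

We use two standard facts about the empirical CDF $H_n$ of any $H$. Bernstein's inequality gives
$$\|H_n(x)-H(x)\|_q\le C_q\big\{(H(x)\bar H(x)/n)^{1/2}+1/n\big\}.\tag{1}$$
By the inequality of Daniels (1945), each of the events $\{H_n\le AH\text{ on }\mathbb R\}$ and $\{\bar H_n\le A\bar H\text{ on }\mathbb R\}$ has probability at least $1-1/A$.

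**Lemma B.1 (Smoothness).** *For $f\neq0$,*
$$\nabla e(f)=\frac{2\{(1-e(f))f_++e(f)f_-\}}{\|f\|^2},\qquad\|\nabla e(f)\|\le\frac1{\|f\|}.$$
*On the ball of radius $\|f\|/2$ about $f$, the gradient is $C/\|f\|^2$-Lipschitz. The remainder $q_f(h)=e(f+h)-e(f)-\langle\nabla e(f),h\rangle$ satisfies $|q_f(h)|\le C\|h\|^2/\|f\|^2$ for all $h$. If $\|h\|,\|h'\|\le\|f\|/2$, then*
$$|q_f(h)-q_f(h')|\le C(\|h\|+\|h'\|)\|h-h'\|/\|f\|^2.$$

*Proof.* The map $f\mapsto\|f_+\|^2$ has the Lipschitz gradient $2f_+$. The quotient rule gives the formula, and $\|\nabla e(f)\|^2=4e(f)(1-e(f))/\|f\|^2$.

By homogeneity take $\|f\|=1$. On the ball, $\nabla e$ is a sum of products of bounded Lipschitz maps, so it is Lipschitz. Integrating along segments gives both bounds on $q_f$ there. For $\|h\|>1/2$, use $|q_f(h)|\le1+\|h\|\le6\|h\|^2$. ∎

**Lemma B.2 (Strong Monotonicity).** *Suppose $c_0\le\|f_\pm\|^2\le1/c_0$ and $h\ge0$. Then $e(f)-e(f-h)$ and $e(f+h)-e(f)$ are both at least*
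$$c\min\{1,\|h\|^2+\langle h,|f|\rangle\},$$
*where $c$ depends only on $c_0$.*

*Proof.* Put $A=\|f_+\|^2$ and $B=\|f_-\|^2$. Write $\|(f-h)_+\|^2=A-a$ and $\|(f-h)_-\|^2=B+b$, so that $a,b\ge0$. Then
$$e(f)-e(f-h)=\frac{Ab+aB}{(A+B)(A+B-a+b)}\ge c\min(1,a+b).$$
Also $a+b=\int_0^12\int_0^{h(p)}|f(p)-t|\,dt\,dp$. For real $z$ and $h\ge0$, the quantity $2\int_0^h|z-t|\,dt$ is at least $h^2/2$, and it is at least $h|z|$ when $h\le|z|$. Hence it is at least $(h^2+h|z|)/4$. The second claim follows from $e(-f)=1-e(f)$. ∎

If $H,H'$ have finite left first moments and $p<1$, the layer-cake formula gives
$$K_{H'}(p)-K_H(p)=\int_{\mathbb R}\{H(x)\wedge p-H'(x)\wedge p\}\,dx.\tag{2}$$
Let $\mathcal T(A)$ be the class of CDFs with $H(-x)\le A(1+x)^{-2}$ and $\bar H(x)\le A(1+x)^{-4/5}$ for all $x\ge0$.

**Lemma B.3 (Expansion).** *Let $F,G\in\mathcal T(A)$. With constants depending on $A$ and a lower bound for $d$,*
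$$|J(t)-J(t')|\le C|t-t'|^{3/4},\qquad|\psi_F(x)|+|\psi_G(x)|\le C(x_-+x_+^{2/5}).$$
*For $H,H'$ in any of the classes $\mathcal T(\cdot)$, put $\zeta=H'-H$ and*
$$r(H',H)=-\int_{\mathbb R}\int_{H(x)}^{H'(x)}\{J(t)-J(H(x))\}\,dt\,dx.$$
*Then*
$$\|K_{H'}-K_H\|\le\int|\zeta|(\bar H\vee\bar H')^{1/2},\qquad|r(H',H)|\le C\int|\zeta|^{7/4}.\tag{3}$$
*For $F',G'$ in these classes and $\Delta'=K_{G'}-K_{F'}$,*
$$e(\Delta')-\varepsilon=\int\psi_G\,d(G'-G)-\int\psi_F\,d(F'-F)+r(G',G)-r(F',F)+q_\Delta(\Delta'-\Delta).\tag{4}$$

*Proof.* We have $-A\le K_F(1-t)\le\int_0^\infty(\bar F-t)_+\le Ct^{-1/4}$, and likewise for $G$. Thus $g(p)\le C(1-p)^{-1/4}$, which gives the Hölder bound on $J$. Since $J(1)=0$, we get $J(F(y))\le C\bar F(y)^{3/4}$. The bounds on $\psi$ and $r$ follow.

For fixed $x$, the integrand in (2) is at most $|\zeta(x)|$ in absolute value, and it vanishes for $p\le H(x)\wedge H'(x)$. Minkowski's inequality gives the first bound in (3).

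By (2) and Fubini's theorem,
$$\langle g,K_{F'}-K_F\rangle=-\int\!\!\int_{F(x)}^{F'(x)}J(t)\,dt\,dx=\int\psi_F\,d(F'-F)+r(F',F).$$
The tail bounds make all these integrals absolutely convergent. The same identity holds for $G$, and (4) follows. ∎

**Lemma B.4 (Moment Bounds).** *Let $H\in\mathcal T(A)$, $\zeta=H_n-H$, $\delta\in(0,1]$ and $I=[-\sqrt n,\delta n^{5/4}]$. Define*
$$R_1=\int_I|\zeta|(\bar H\vee\bar H_n)^{1/2},\qquad R_2=\int_I|\zeta|^{7/4},\qquad R_3=\int_0^{\delta n^{5/4}}|\zeta|^{3/4}\bar H_n^{1/2}.$$
*Then $n^{1/4}\|R_1\|_4+n^{1/2}\|R_2\|_2+\mathbb ER_3\le C_A(\delta^{1/5}+n^{-1/8})$.*

*Proof.* Let $u(x)=(1+|x|)^{-2}$ for $x<0$ and $u(x)=(1+x)^{-4/5}$ for $x\ge0$. On $I$ we have $u\ge1/(4n)$. So (1) gives $\|\zeta(x)\|_8\le C(u/n)^{1/2}$ on $I$, and $\|\bar H\vee\bar H_n\|_8\le Cu$ on its nonnegative part. The inequalities of Minkowski and Hölder now yield
$$\|R_1\|_4\le Cn^{-1/2}\Big(\int_{-\sqrt n}^0u^{1/2}+\int_0^{\delta n^{5/4}}u\Big)\le Cn^{-1/2}\{\log(1+\sqrt n)+\delta^{1/5}n^{1/4}\},$$
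$$\|R_2\|_2\le Cn^{-7/8}\int_Iu^{7/8}\le Cn^{-7/8}(1+\delta^{3/10}n^{3/8}),$$
$$\mathbb ER_3\le Cn^{-3/8}\int_0^{\delta n^{5/4}}u^{7/8}\le C\delta^{3/10}.\qquad∎$$

## C Proof of the Central Limit Theorem

### C.1 Sufficiency: Proof of Theorem 3.1(a)

**Proposition C.1.** *Suppose that, for $H=F$ and $H=G$,*
$$x^2H(-x)\to0\quad\text{and}\quad x^{4/5}\bar H(x)\to0\qquad(x\to\infty).\tag{5}$$
*Then $\|\hat\Delta-\Delta\|=o_P(N^{-1/4})$, and*
$$\hat\varepsilon-\varepsilon=\int\psi_G\,d(G_m-G)-\int\psi_F\,d(F_n-F)+o_P(N^{-1/2}).\tag{6}$$
*The two samples need not be independent of each other.*

*Proof.* By (5), $F,G\in\mathcal T(A)$ for some $A$. Fix $\delta$. With probability tending to one, all $X_i$ lie in the interval $I$ of Lemma B.4. On that event, the parts outside $I$ of the two integrals in (3) are at most
$$\int_{-\infty}^{-\sqrt n}F+\int_{\delta n^{5/4}}^\infty\bar F^{3/2}=o(n^{-1/4}),\qquad\int_{-\infty}^{-\sqrt n}F^{7/4}+\int_{\delta n^{5/4}}^\infty\bar F^{7/4}=o(n^{-1/2}).$$
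Apply Lemma B.4 inside $I$, and then let $\delta\to0$. This gives $\|K_{F_n}-K_F\|=o_P(n^{-1/4})$ and $r(F_n,F)=o_P(n^{-1/2})$. The same holds for $G$. Since $N\le\min(n,m)$, (4) and Lemma B.1 finish the proof. ∎

Assumption 1 implies (5), so the limit in Theorem 3.1(a) follows from (6) and the classical CLT.

If $\varepsilon\in\{0,1\}$, then $g=0$ and $\sigma_\lambda=0$. Suppose instead that $0<\varepsilon<1$, and let $p^*=\sup\{p:\Delta(p)\ne0\}$. Then $J>0$ on $[0,p^*)$. If $\psi_F(X)$ is a.s. constant, then $F$ takes no value in $(0,p^*)$, so $F^{-1}$ is constant on that interval. If this also held for $G$, then $\Delta$ would be a multiple of $p$ on $(0,p^*)$ and could not change sign. Hence $\sigma_\lambda>0$. ∎

### C.2 Necessity: Proof of Theorem 3.1(b)

If (5) fails, we plant $k$ extreme observations. This moves the normalized statistic by at least a multiple of $k$, at a likelihood cost of only $e^{O(k\log k)}$. A Gaussian limit cannot accommodate such a move.

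**Lemma C.2 (Planting).** *Let $0<\varepsilon<1$. There is $c>0$, depending only on $F$ and $G$, with the following property. Fix $k$, a set $S$ of $k$ indices, and a sequence $x_n\to\infty$. For large $n$, on an event of probability at least $3/4$:*

- *replacing the $X_i$, $i\in S$, by any values $\ge x_n$ changes $\hat\varepsilon$ by at least $c\min(1,k^3x_n^2/n^3)$;*
- *replacing them by any values $\le-x_n$ changes $\hat\varepsilon$ by at least $c\min(1,kx_n/n)$.*

*The analogous statement holds for the second sample.*

*Proof.* We first show that $\|\hat\Delta\|=O_P(1)$. Let $K_H^+(1-t)=\int_0^\infty(\bar H-t)_+$, which differs from $K_H(1-t)$ by at most $\int x_-\,dH$. On the event $\bar F_n\le A\bar F$, we have $K^+_{F_n}(1-t)\le AK_F^+(1-t/A)$, and so $\|K^+_{F_n}\|^2\le A^3\|K_F^+\|^2$. Daniels' inequality, applied to both samples, gives the claim.

Next, let $p_1<1$ and choose $x_0$ with $F(x_0)>p_1$. When $F_n(x_0)>p_1$, (2) gives
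$$\sup_{p\le p_1}|K_{F_n}-K_F|\le\int_{-\infty}^{x_0}|F_n-F|.$$
The right side tends to zero in mean by dominated convergence. So $\hat\Delta\to\Delta$ in probability, uniformly on $[0,p_1]$.

Choose $[p_0,p_1]\subset(0,1)$ on which $\Delta$ takes both signs. There is then $c_0>0$, independent of $k$, such that for large $n$ the following hold with probability at least $3/4$:
$$c_0\le\|\hat\Delta_\pm\|^2\le\frac1{c_0},\qquad\int_{p_0}^1|\hat\Delta|\ge c_0,\qquad\max_{i\in S}|X_i|\le\frac{x_n}2,\qquad F_n\Big(-\frac{x_n}2\Big)+\frac kn\le p_0.$$

Raising the observations lowers $F_n$, and lowers it by exactly $k/n$ on $[x_n/2,x_n)$. By (2), $K_{F_n}$ increases by a function $h(p)\ge\frac{x_n}2(p-1+k/n)_+$. Thus $\|h\|^2\ge k^3x_n^2/(12n^3)$.

Lowering the observations raises $F_n$, and raises it by exactly $k/n$ on $[-x_n,-x_n/2)$. Then $K_{F_n}$ decreases by a function $h\ge0$ with $h\ge kx_n/(2n)$ on $[p_0,1)$. Lemma B.2 gives both conclusions. ∎

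Suppose now that $T_n=\sqrt N(\hat\varepsilon-a_n)$ converges to a normal variable $Z$, and that (5) fails for $F$. Then there are $\delta>0$ and infinitely many $n$ with $\pi:=\mathbb P(X\in E_n)\ge1/n$, where
$$E_n=[\delta n^{5/4},\infty)\quad\text{or}\quad E_n=(-\infty,-\delta\sqrt n].$$
We work along these $n$. Since $m\asymp n$, a failure for $G$ is handled in the same way.

Choose a uniformly random $k$-set $S$. Replace the $X_i$, $i\in S$, by independent draws from $F$ conditioned on $E_n$, and call the resulting statistic $T_n'$. The law of the modified sample has density
$$L=\binom nk^{-1}\sum_{|S|=k}\pi^{-k}\prod_{i\in S}\mathbf 1\{X_i\in E_n\}$$
with respect to the original law. For independent uniform $k$-sets $S$ and $S'$,
$$\mathbb EL^2=\mathbb E\pi^{-|S\cap S'|}\le\sum_{j=0}^k\binom kj\Big(\frac kn\Big)^jn^j=(1+k)^k.$$

By Lemma C.2, for large $n$ we have $|T_n-T_n'|\ge2c_1k$ with probability at least $3/4$, where $c_1>0$ does not depend on $k$. Put $\beta_k=\mathbb P(|Z|\ge c_1k)$. A union bound and the Cauchy–Schwarz inequality give, as $n\to\infty$,
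$$3/4\le\beta_k+(1+k)^{k/2}\beta_k^{1/2}.$$
Since $\beta_k\le Ce^{-ck^2}$, this is false for large $k$. Hence (5) holds. This proves Assumption 1(ii) and makes (6) available.

Subtract from (6) an independent copy. The two symmetrized sample averages, scaled by $\sqrt N$, are independent and symmetric, and their sum is tight. Therefore each is tight.

Tightness of $n^{-1/2}\sum_{i\le n}\eta_i$ for i.i.d. $\eta_i$ forces $\mathbb E\eta_1^2<\infty$. This is the classical converse CLT; see Beare and Kaji (2026, Lemma 2.2). It gives (iii). Finally, $\psi_F(x)/x$ and $\psi_G(x)/x$ tend to $J(0)>0$ as $x\to-\infty$, so (iii) implies (i). ∎

## D Consistency of the Bootstrap

Let $\hat g,\hat J,\hat\psi_F,\hat\psi_G$ be the objects of Section 2 for the pair $(F_n,G_m)$. Put
$$L^*=\int\psi_G\,d(G_m^*-G_m)-\int\psi_F\,d(F_n^*-F_n),$$
and define $\hat L^*$ in the same way with $\hat\psi$ in place of $\psi$. We prove that
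$$N\,\mathbb E^*(\hat\varepsilon^*-\hat\varepsilon-L^*)^2\to_P0.\tag{7}$$

**Step 1: Linearization at the Empirical Pair.** Fix $\theta>0$. By Daniels' inequality, there is $A$ such that $F_n,G_m\in\mathcal T(A)$ with probability at least $1-\theta$. Now fix $\delta$. With probability tending to one, $\|\hat\Delta\|\ge d/2$ and each sample lies in its interval $I$.

On these events, $F_n^*-F_n$ and $G_m^*-G_m$ vanish outside those intervals. Apply (3), (4) and Lemmas B.1 and B.4 conditionally, with base pair $(F_n,G_m)$. This gives
$$\{N\,\mathbb E^*(\hat\varepsilon^*-\hat\varepsilon-\hat L^*)^2\}^{1/2}\le C_{A,d}(\delta^{1/5}+N^{-1/8}).$$
Since $\delta$ and $\theta$ are arbitrary, the left side is $o_P(1)$.

**Step 2: Replacing $\hat\psi$ by $\psi$.** It suffices to show that $\int(\hat\psi_F-\psi_F)^2dF_n\to_P0$, and likewise for $G$. By Lemma B.1 and Proposition C.1, $\gamma:=\|\hat g-g\|=o_P(n^{-1/4})$. By Cauchy–Schwarz and Lemma B.3,
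$$|\hat J(F_n)-J(F)|\le\gamma\bar F_n^{1/2}+C|F_n-F|^{3/4}.$$
Uniformly over $x<0$, this gives $|\hat\psi_F(x)-\psi_F(x)|\le o_P(1)|x|$. That is enough, because $\int x_-^2\,dF_n=O_P(1)$.

On the positive half-line, Minkowski's inequality gives
$$\Big(\int_{x>0}(\hat\psi_F-\psi_F)^2dF_n\Big)^{1/2}\le\gamma\int_0^\infty\bar F_n+C\int_0^\infty|F_n-F|^{3/4}\bar F_n^{1/2}.$$
With probability tending to one, both integrands vanish beyond $\delta n^{5/4}$. The first integral is therefore $O_P(n^{1/4})$. The second is $o_P(1)$, by the bound on $R_3$ with $\delta$ arbitrary. This proves (7).

The law of large numbers gives $N\operatorname{Var}^*L^*\to_P\sigma_\lambda^2$. The bootstrap is consistent for means of i.i.d. vectors with finite second moments (Bickel and Freedman, 1981). Together with (7), these facts prove Theorem 3.2.

Neither (6) nor (7) used independence between the samples, or between the resamples. Summing these expansions over pairs and applying the multivariate CLT and its bootstrap version proves Corollary 3.3. ∎

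## E Proofs of the Berry–Esseen Theorems

We use Theorem 2.1 of Chen and Shao (2007). Let $W=\sum_i\xi_i$, where $\xi_i$ is a centered function of the $i$th of finitely many independent observations, and $\operatorname{Var}W=1$. Let $D$ be a function of the observations. Let $D_i$ be its value when the $i$th observation is replaced by an independent copy. Then
$$\sup_t|\mathbb P(W+D\le t)-\Phi(t)|\le6.1\sum_i\mathbb E|\xi_i|^3+\mathbb E|WD|+\sum_i\mathbb E|\xi_i(D-D_i)|.\tag{8}$$

### E.1 A Clipped Statistic

Fix $\nu\in\{6/5,7/6\}$; the second value is needed for the converse. Assume $\mathbb EX_-^3,\mathbb EY_-^3\le M$ and $\bar F(x),\bar G(x)\le Mx^{-\nu}$. Constants in this subsection depend only on $M$. Put
$$T=\frac{\hat\varepsilon-\varepsilon}s,\qquad\tau=d^2s,\qquad\kappa=\frac1{N\tau},$$
and assume $\kappa\le1$. Let $W=\sum\xi_i$ be the linear term of (6) divided by $s$.

The means are bounded, so $d\le C$ and $g\le C/d^2$. Hence $J(t)\le C(1-t)/d^2$ and $|\psi_F(x)|\le C(1+x_-)/d^2$. The summand belonging to $X_i$ therefore satisfies
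$$|\xi_i|\le C\kappa(1+X_{i,-}),\qquad\|\xi_i\|_2\le n^{-1/2}.\tag{9}$$
We also have $J(t)\le(1-t)^{1/2}/d$, so $|\psi_F(x)|\le C(x_-+x_+^{1/2})/d$. The same bounds hold for $G$. Thus $s\le C/(d\sqrt N)$, and
$$\kappa\ge\frac c{d\sqrt N}\ge\frac{c'}{\sqrt N}.\tag{10}$$

Let $b=n^{1/(2-\nu)}$. Clip each $X_i$ to $[-\sqrt n,b]$, obtaining $\tilde X_i$ with empirical CDF $\tilde F_n$. Do the same for the second sample, with $m$ in place of $n$. Let $\tilde\Delta=K_{\tilde G_m}-K_{\tilde F_n}$, and let $\Pi$ be the projection onto the centered ball of radius $d/2$. Define
$$D=\frac{r(\tilde G_m,G)-r(\tilde F_n,F)+q_\Delta(\Pi(\tilde\Delta-\Delta))}s,\qquad\tilde T=W+D.$$
By (4), $T=\tilde T$ whenever nothing is clipped and $\|\tilde\Delta-\Delta\|\le d/2$.

Consider
$$\Xi=(K_{\tilde F_n}-K_F,\ \tilde F_n-F,\ K_{\tilde G_m}-K_G,\ \tilde G_m-G)$$
in the Hilbert space $(L^2(0,1)\times L^2(\mathbb R))^2$, whose norm we write $|\cdot|$. A superscript $(i)$ means that observation $i$ is replaced by an independent copy. Put $\omega_i=|\Xi-\Xi^{(i)}|$.

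The function $J$ is $C/d^2$-Lipschitz, and $\Pi$ is $1$-Lipschitz. Lemma B.1 and Cauchy–Schwarz therefore give
$$|D|\le\frac{C|\Xi|^2}\tau,\qquad|D-D_i|\le\frac{C(|\Xi^{(i)}|+\omega_i)\,\omega_i}\tau.\tag{11}$$

**Lemma E.1.** $\mathbb E\big[(1+|W|)|\Xi|^2\big]\le C/N$.

*Proof.* We treat the first sample and bound $\|K_{\tilde F_n}-K_F\|$ by (3). The region outside $[-\sqrt n,b)$ contributes deterministic amounts: at most $Cn^{-1/2}$ to that bound, and at most $C/n$ to $\int(\tilde F_n-F)^2$. Inside this interval, $\tilde F_n=F_n$. Write $\zeta=F_n-F$.

Define the norm $[V]=\{\mathbb E(1+|W|)V^2\}^{1/2}$, and note that $[V]\le\sqrt2\|V\|_4$. For $x<0$, (1) gives
$$[\zeta(x)]\le C\{n^{-1/2}(1+|x|)^{-3/2}+n^{-1}\}.$$
Hence $\int_{-\sqrt n}^0[\zeta]\le Cn^{-1/2}$ and $\int_{-\sqrt n}^0[\zeta]^2\le C/n$.

For $x\ge0$, let $u=(1+x)^{-\nu}$. We claim that
$$[\zeta]^2\le\frac{Cu}n,\qquad\big[\zeta(\bar F\vee\bar F_n)^{1/2}\big]\le C\Big(\frac u{\sqrt n}+\frac{\sqrt u}n\Big).\tag{12}$$
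If $u\ge1/n$, this follows from (1) and Hölder's inequality.

If $u<1/n$, put $B=n\bar F_n(x)$, and expand $B^j$ for $j=2,3$ into products of indicators. When at most three specified observations exceed $x$, their summands in $W$ are bounded, by (9). The rest of $W$ is independent of them and has mean absolute value at most one. Thus
$$\mathbb E(1+|W|)B^j\le C\,\mathbb EB^j\le Cnu.$$
Since $|\zeta|\le\bar F\vee\bar F_n\le Cu+B/n$, (12) follows.

Finally, $\int_0^bu\le C$ and $\int_0^b\sqrt u\le Cb^{1-\nu/2}=C\sqrt n$. Integrating (12) and using Minkowski's inequality proves the lemma. ∎

**Proposition E.2.** $\sup_t|\mathbb P(\tilde T\le t)-\Phi(t)|\le6.1\rho+C\kappa$.

*Proof.* By (11) and Lemma E.1, $\mathbb E|WD|\le C\kappa$.

Replace $X_i$ by a copy $X_i'$, and let $\mu_i=n^{-1}\sum_{j\ne i}X_{j,+}$. The two clipped empirical CDFs differ by $1/n$ between $\tilde X_i$ and $\tilde X_i'$, and agree elsewhere. At $y\ge0$, both survival functions are at most $n^{-1}+n^{-1}\sum_{j\ne i}\mathbf 1\{X_j>y\}$. The second term integrates to $\mu_i$. By (3) and Cauchy–Schwarz,
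$$\omega_i\le\frac Cn\sum_{x\in\{\tilde X_i,\tilde X_i'\}}\Big(1+x_-+\frac{x_+}{\sqrt n}+\sqrt{x_+(1+\mu_i)}\Big).\tag{13}$$
The variables $X_i,X_i',\mu_i$ are independent. We have $\mathbb E\mu_i\le C$, $\mathbb EX_-^3\le M$ and $\mathbb E\tilde X_{i,+}^2\le Cb^{2-\nu}=Cn$. Hence $\mathbb E(1+X_{i,-})\omega_i^2\le C/n^2$.

By (9), this gives $\mathbb E|\xi_i|\omega_i^2\le C/n^2$. Since $\xi_i$ is independent of $\Xi^{(i)}$, we also have
$$\mathbb E|\xi_i||\Xi^{(i)}|\omega_i\le\|\xi_i\|_2\,(\mathbb E|\Xi|^2)^{1/2}\,\|\omega_i\|_2\le Cn^{-3/2}N^{-1/2}.$$
Summing over both samples and using (11) gives $\sum_i\mathbb E|\xi_i(D-D_i)|\le C\kappa$. Now apply (8). ∎

### E.2 Proof of Theorem 4.1

The bound is trivial if $\kappa>1$. Otherwise take $\nu=6/5$, so that $b=n^{5/4}$. The probability that some observation is clipped is at most $CN^{-1/2}$. By Lemma E.1,
$$\mathbb P(\|\tilde\Delta-\Delta\|>d/2)\le C/(Nd^2).$$
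By (10), both probabilities are at most $C\kappa$. Hence $\mathbb P(T\ne\tilde T)\le C\kappa$, and Proposition E.2 gives the theorem. For scores in $[0,1]$, (9) gives $|\xi_i|\le C\kappa$, so $\rho\le C\kappa$. ∎

### E.3 Proof of Theorem 4.2

Sufficiency in (b) follows from Theorem 4.1. Now let $m=n$ and assume $\mathcal K_{n,n}=O(n^{-1/2})$. Constants may depend on $F$ and $G$, and $s\asymp n^{-1/2}$. Assumption 1 holds by Theorem 3.1(b).

**Step 1: Bounds up to Logarithms.** Let $t_n=\sqrt{\log n}$ and $x_n=C_1n^{5/4}\log^{1/4}n$. Let $B_i$ be the event on which:

- the sample with $X_i$ replaced by $X_i'$ lies in the event of Lemma C.2 for $S=\{i\}$;
- $|T^{(i)}|\le t_n$;
- $X_j\le x_n$ for all $j\ne i$.

This event is independent of $X_i$, and it has probability at least $1/2$ for large $n$. If $C_1$ is large, then $|T|>t_n$ on each of the disjoint events $B_i\cap\{X_i>x_n\}$. Hence
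$$n\bar F(x_n)/2\le\mathbb P(|T|>t_n)=O(n^{-1/2}).$$
The same holds for $G$, and monotonicity of the tails gives
$$\bar F(x)+\bar G(x)=O(x^{-6/5}\log^{3/10}x).\tag{14}$$
Applying this argument to the left tail, with $x_n=C_1\sqrt{n\log n}$, proves (a).

**Step 2: The Effect of One Large Observation.** Assume the left third moments are finite. By (14), Section E.1 applies with $\nu=7/6$ and $b=n^{6/5}$. Thus $\tilde T$ is also within Kolmogorov distance $O(n^{-1/2})$ of a standard normal $Z$. For $x>b$, put
$$h_x(p)=(x-b)(p-1+1/n)_+,\qquad y_F(x)=\frac{e(\Delta-h_x)-\varepsilon}s,\qquad y_G(x)=\frac{e(\Delta+h_x)-\varepsilon}s.$$
Note that $\|h_x\|^2=(x-b)^2/(3n^3)$.

Condition on $X_i=x\in(b,n^{13/10}]$. Consider the event that no other observation is clipped and that
$$|X_i'|\le n^{1/5},\qquad\mu_i\le n^{1/5},\qquad|\Xi^{(i)}|\le n^{-2/5}.$$
It is independent of $X_i$. By (14), Markov's inequality and Lemma E.1, it has probability $1-O(n^{-1/5})$.

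On this event, (13) gives $\omega_i\le Cn^{-3/10}$. Hence $\|\tilde\Delta-\Delta\|\le Cn^{-3/10}$, and by (9) and (11),
$$|\tilde T-\tilde T^{(i)}|\le Cn^{-1/10}.$$
Since $\psi_F$ is bounded on $[0,\infty)$, (4) gives $(e(\tilde\Delta)-\varepsilon)/s=\tilde T+O(n^{-1/2})$. Clipping has changed only the sample maximum, so $\hat\Delta=\tilde\Delta-h_x$, with $\|h_x\|\le n^{-1/5}$. The Lipschitz bound on $\nabla e$ gives
$$\Big|\frac{e(\tilde\Delta-h_x)-e(\tilde\Delta)}s-y_F(x)\Big|\le C\sqrt n\,\|\tilde\Delta-\Delta\|\,\|h_x\|\le Cxn^{-13/10}.$$

Let $\varphi(y)=\mathbb P(|Z|\le1)-\mathbb P(|Z+y|\le1)$. The variable $\tilde T^{(i)}$ is independent of $X_i$ and has the law of $\tilde T$. Since $xn^{-13/10}\ge n^{-1/10}$, the preceding bounds yield
$$\mathbb P(|\tilde T|\le1\mid X_i=x)-\mathbb P(|T|\le1\mid X_i=x)=\varphi(y_F(x))+O(xn^{-13/10}).\tag{15}$$
For $x>n^{13/10}$ this holds trivially. The same estimate holds for the second sample, with $y_G$.

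**Step 3: Removing the Logarithm.** By (14), the expected number of pairs of observations above $b$ is $o(n^{-1/2})$. The event that no observation exceeds $b$ and yet $T\ne\tilde T$ has probability $O(n^{-1/2})$.

Integrate (15) over $x>b$ and sum over all observations. By (14), the errors total at most
$$Cn^{-3/10}b^{-1/5}\log^{3/10}n=Cn^{-27/50}\log^{3/10}n=o(n^{-1/2}).$$
Therefore
$$n\int_{x>b}\varphi(y_F)\,dF+n\int_{x>b}\varphi(y_G)\,dG=\mathbb P(|\tilde T|\le1)-\mathbb P(|T|\le1)+O(n^{-1/2})=O(n^{-1/2}).$$

The function $\varphi$ is nonnegative and strictly increasing in $|y|$. For large $n$ and $x>n^{5/4}$, we have $\|h_x\|^2\ge cn^{-1/2}$, so Lemma B.2 gives $|y_F(x)|,|y_G(x)|\ge c$. It follows that
$$\bar F(n^{5/4})+\bar G(n^{5/4})=O(n^{-3/2}).$$
By monotonicity, $\bar F(x)+\bar G(x)=O(x^{-6/5})$. ∎
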